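# The Critical Degree for De-anonymizing a User: Sharp Thresholds in Power-Law Graphs with a Subcritical Intersection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the degree at which a user of an anonymized graph becomes identifiable from a correlated auxiliary graph. The two graphs are sampled, at a constant rate, from an $n$-user Chung–Lu graph with power-law exponent $\tau>3$. Their intersection is assumed subcritical, so no attack can match a positive fraction of all users. We find two sharp thresholds on the expected degree. A typical user becomes identifiable at**

$$D_{\rm part}=\log n\,(\log\log n)^{\tau-3}\,(\log\log\log n)^{(\tau-3)(\tau-2)+o(1)},$$

**and a typical user of expected degree $aD_{\rm part}$, $a<1$, hides among $n^{1-a+o(1)}$ candidates. All users above a given degree become identifiable at $D_{\rm perf}=D_{\rm part}\log\log n/(\tau-3)$. A seed-free polynomial-time attack that knows the model parameters attains both thresholds. The converses hold against unlimited computation, with $n^{1-\delta}$ chosen seeds for the first threshold and $n^{o(1)}$ for the second.**

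## I. Introduction

Removing names from a social graph does not protect its users, because an adversary can match its structure against a second graph on the same people [2]. The theory of such De-Anonymization (DA) attacks has mostly asked whether all users, or a positive fraction of them, can be matched.

Ji, Li, Yang, Mittal and Beyah [1] observed that the risk is unevenly shared. They defined *Relative De-anonymizability* (RD), which asks whether the fraction $\theta$ of users with the highest degrees can be identified, either perfectly or with some error. They gave sufficient conditions, with and without seeds. Their work raises a basic question: *how well connected can a user be and still remain anonymous?*

The question matters most when anonymization works for the population as a whole. For sparse graphs, this happens when the edges common to the two graphs form no giant component. In that phase only $o(n)$ users can be matched [6], [8]. This bound does not say who they are, and it gives no protection to users of growing degree, who number $o(n)$ in any case.

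**Contributions.** We answer the question throughout this phase, for Chung–Lu graphs with power-law exponent $\tau>3$ and constant sampling probability $s\in(0,1)$.

1) Partial DA has a sharp threshold $D_{\rm part}$. A seed-free attack identifies almost all users of expected degree above $(1+\varepsilon)D_{\rm part}$. At expected degree $aD_{\rm part}$ with $a<1$, the shortest list that is likely to contain a user's identity has length $n^{1-a+o(1)}$, even with $n^{1-\delta}$ chosen seeds (Theorems 2 and 4).

2) Perfect DA has a different sharp threshold, $D_{\rm perf}=D_{\rm part}\log\log n/(\tau-3)$. It is unchanged by $n^{o(1)}$ chosen seeds (Theorems 3 and 4).

3) We evaluate the thresholds to every order of iterated logarithm (Theorem 1). The iteration has a simple cause. A user of degree $D$ is recognized through neighbors of degree roughly $\log D$, who are recognized through neighbors of degree roughly $\log\log D$, and so on.

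4) We deduce sharp thresholds in $\theta$ for both notions of RD in [1] (Corollary 1).

Section II reviews related work and Section III gives the model. Section IV computes the thresholds. Section V proves the converses, with seeds, and Section VI gives the seed-free attack. Section VII concludes.

## II. Related Work

### A. Graph Data DA

Narayanan and Shmatikov [2] demonstrated large-scale attacks that propagate from seeds. Provable seed-free attacks use degree profiles [13], subgraph counts [14], or a likelihood ratio for pairs of trees. That ratio was developed by Ganassali, Massoulié and Lelarge [15] and by Piccioli et al. [16], who also treat general degree distributions. It was diagonalized in the Poisson case in [17]. These works use it to match a positive fraction of all users. We use its upper tail, in a phase where that goal is out of reach.

### B. De-anonymizability Quantification

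*1) Seed-based Quantification:* Seeded attacks on scale-free graphs are analyzed in [10], [11], [12], chiefly for exponents between 2 and 3. Like the seed-based results of [1], they give sufficient conditions.

*2) Seed-free Quantification:* For the Erdős–Rényi model of [3], the thresholds for exact recovery [4], [5] and for recovering a positive fraction [6], [7] are known. Rácz and Sridhar [9] give sufficient conditions for inhomogeneous graphs through the $k$-core of the intersection. The closest result is due to Vassaux [8, Corollary 5]. In our notation, a positive fraction of a Chung–Lu graph can be matched if $R>1$ and cannot if $R<1$. We know of no earlier degree threshold for $R<1$.

The converse in [6] permutes isomorphic tree components of the intersection graph, and we use that idea. However, an adversary who is shown the whole component of a high-degree user learns too much. Our converse therefore also changes which edges are common. Its last step is a change of measure of the kind used in channel coding [18].

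## III. System Model, Definitions, and Preliminaries

### A. Data Model

The users $V=[n]$ have independent *weights* $x_v$, drawn from a fixed law $\nu$ on the positive integers with
$$\nu(x)\sim c_\nu x^{-\tau},\qquad \tau>3 .$$
Let $\mu$ be the mean of $\nu$, and put $\nu^*(x)=x\nu(x)/\mu$ and $\beta=\tau-2>1$. A variable $x^*$ with law $\nu^*$ satisfies $\Pr(x^*>x)\sim c_\nu x^{-\beta}/(\mu\beta)$.

The underlying graph contains each pair $vw$ independently with probability $p=\min\{1,x_vx_w/(\mu n)\}$, so weights are asymptotically expected degrees. The anonymized graph $G^a$ and the auxiliary graph $G^u$ each keep every edge independently with a fixed probability $s\in(0,1)$. Then $G^u$ is relabeled by a uniform permutation $\pi$. Throughout, we assume that the intersection is subcritical:
$$R:=s^2\,\mathbb E x^*<1 .$$

Equivalently, give each pair three independent marks. The mark *common* has probability $\alpha$, and the marks *private to $G^a$* and *private to $G^u$* have probability $b$ each, where
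$$\alpha=\frac{ps^2(1-p)}{1-2ps+ps^2},\qquad b=\frac{ps(1-s)}{1-ps}.$$
Each graph consists of the common pairs and its own private pairs. Let $H$ be the graph of common pairs.

We write $\ell=\log\log n$, and $\log_j$ for the $j$-fold logarithm. Primes refer to $G^u$, and $c,C$ are positive constants. "A.a.s." means with probability $1-o(1)$. Since $\tau>3$, a.a.s. all weights are at most $\sqrt n$.

### B. Relative De-anonymizability

An *attack* knows $\nu$ and $s$ and sees both graphs. It outputs a guess for each $\pi(i)$, or a list of candidates. An attack *with $\Lambda$ seeds* may first choose $\Lambda$ users, after seeing the graphs, and learn $\pi$ on them. In the converses we may fix its random coins.

**Definition III.1** (after [1]). Let $V_\theta$ be the $\theta n$ users of largest weight. An attack is a *$\theta$-relative DA* if it identifies all of $V_\theta$. It is a *$(\theta,\epsilon)$-relative DA* if it identifies at least $(\theta-\epsilon)n$ of them.

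### C. Local Structure

In the *branching process*, a vertex of weight $x$ has ${\rm Po}(s^2x)$ common children and ${\rm Po}(s(1-s)x)$ private children for each graph. Children have independent weights with law $\nu^*$. To *expose* a user is to reveal its marked edges and the weights of their endpoints, which become *discovered*.

**Lemma 1.** *Let $W_1\le W_2\le n^{2/3}$. Consider an exploration from one or two users that exposes total weight at most $W_1$ and stops once the discovered weight exceeds $W_2$. Call a* fault *an edge to an already discovered user, or a disagreement with the branching process at one potential endpoint. There is a coupling with independent branching processes in which, given any history, a further fault has probability $O(W_1W_2/n)$.*

*Proof.* Given the history, undiscovered users have independent weights. Their law is $\nu(y)$ tilted by a factor $1-O(\min\{1,W_1y/n\})$. Split the Poisson offspring of a vertex of weight $x$ into $n$ independent batches, one for each user $v$. If $v$ is undiscovered, its batch and its actual edge can be coupled with error $O(xW_1/n^2)$, because $\nu$ has a finite second moment. If $v$ is discovered, either is nonempty with probability $O(xx_v/n)$. Sum over $v$ and over the exposures. □

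Start the process from a root with weight law $\nu^*$. Let $t$ and $t'$ be the trees seen from the root in the two graphs, without marks or weights. Write $P$ for their joint law, $Q_1$ for either marginal, and $Q=Q_1\otimes Q_1$. Define
$$a_k=\sum_x\nu(x)e^{-sx}x^k,\qquad \rho(x\mid k)=\nu(x)e^{-sx}x^k/a_k,$$
$$\psi(k,k',r)=\frac{\mu(1-s)^{k+k'-2r}}{a_{k+1}a_{k'+1}}\sum_x\nu(x)e^{-s(2-s)x}x^{k+k'-r+1}.\tag{1}$$

Order children at random. Consider the $P$-probability that a vertex has $k$ and $k'$ children, with a prescribed matching of $r$ of them as its common children. Dividing by the $Q$-probability of the counts $k,k'$ gives $\psi(k,k',r)$. The tree of common descendants is finite, since $R<1$. Hence
$$L:=\frac{dP}{dQ}=\sum_T\prod_{v\in T}\psi(k_v,k'_v,r_v).\tag{2}$$
Here $T$ ranges over finite rooted subtrees of $t$ with a root-preserving embedding in $t'$. The numbers $k_v,k'_v,r_v$ count the children of $v$ in $t$, $t'$ and $T$. This is the form that the ratio of [15], [16] takes in our model.

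Let $L_d$ be the part of (2) from trees of depth less than $d$. It depends only on $t,t'$ up to depth $d$. Since $\mathbb E_P(1-L_d/L)\le R^d$,
$$P(L_d<L/2)\le 2R^d .\tag{3}$$

**Definition III.2.** Let $Z=\log L$ and $F(z)=P(Z>z)$. The *critical degrees* are
$$D_{\rm perf}=\frac{\log n}{s^2F(\ell)},\qquad D_{\rm part}=\frac{(\tau-3)D_{\rm perf}}{\ell}.$$

### D. The Branches of One User

Let $P_x$ be the law of the process with root weight $x$. Let $X$ and $Y$ be the families of *branches*, that is, the subtrees at the root's children in the two graphs. Common children form a Poisson process of pairs with intensity $s^2xP$. Each of $X,Y$ is Poisson with intensity $sxQ_1$.

For a symmetric kernel $0\le K\le L$, put
$$J_x^K(X,Y)=e^{s^2x}\sum_{M}(1-s)^{|X|+|Y|-2|M|}\prod_{(t,t')\in M}\frac{K(t,t')}{x},\tag{4}$$
where $M$ ranges over partial matchings of $X$ with $Y$. Summing over the possible sets of common children shows that $J_x:=J_x^L$ is the density of $(X,Y)$ with respect to the product of its marginals.

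The *$K$-model* reduces the intensity of pairs to $s^2xKQ$ and leaves the private children unchanged. Set
$$\varphi(t)=1-s+s\!\int\! K(t,t')\,dQ_1(t'),\qquad N=s^2x(1-\mathbb E_QK),\qquad f(X)=e^N\prod_{t\in X}\varphi(t).$$
In this model $X$ and $Y$ are Poisson with intensity $sx\varphi Q_1$, and $f$ is the density of each with respect to its original law. The removed pairs are absent under $P_x$ with probability $e^{-N}$. Therefore
$$J_x^K(X,Y)=e^{-N}f(X)f(Y)\,\tilde J(X,Y),\tag{5}$$
where $\tilde J$ is the density of the $K$-model with respect to the product of its own marginals.

**Lemma 2.** *In the $K$-model, $\mathbb E(\log\tilde J)_+\le C\,\mathbb E_QK^2+1$, where $C$ depends only on $s$.*

*Proof.* Given $X$, the process $Y$ is a Poisson process of density $s(1-s)x$ together with independent emissions. Each $t\in X$ emits at most one point, with density $e_t=sK(t,\cdot)/\varphi(t)$ of total mass at most $s$. Let $\lambda=s(1-s)x+\sum_te_t$, and let $g$ be the conditional density of $Y$ with respect to ${\rm Po}(\lambda Q_1)$.

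The modified logarithmic Sobolev inequality for Poisson processes [19] states that, under ${\rm Po}(\lambda Q_1)$,
$$\mathbb E\,g\log g\le\mathbb E\int\frac{(g(Y+\delta_{t'})-g(Y))^2}{g(Y)}\,\lambda(t')\,dQ_1(t').$$
Let $\xi_t$ be the indicator that $t$ emits nothing, divided by its mean. Splitting according to the source of the added point gives
$$\frac{g(Y+\delta_{t'})}{g(Y)}-1=\frac1{\lambda(t')}\,\mathbb E\Big[\sum_te_t(t')(\xi_t-1)\,\Big|\,X,Y\Big].$$
Given $X$, the $\xi_t$ are independent with variance at most $s/(1-s)$. By Jensen's inequality, the divergence of $Y$ given $X$ from ${\rm Po}(\lambda Q_1)$ is at most $C\int\sum_te_t^2/\lambda\,dQ_1$.

The divergence of ${\rm Po}(\lambda Q_1)$ from the marginal of $Y$ is at most $\int(\lambda-\mathbb E\lambda)^2/\mathbb E\lambda\,dQ_1$. The two divergences add, because $Y$ has conditional mean density $\lambda$. Each has expectation at most $C\mathbb E_QK^2$, since $\lambda\ge s(1-s)x$. This bounds $\mathbb E\log\tilde J$. Finally, $\Pr(\tilde J<e^{-u})\le e^{-u}$. □

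For a function $g\ge0$ on pairs of trees, let $S_g(X,Y)$ be the largest total $g$-weight of a matching.

**Lemma 3.** *Let $X,Y$ be independent. Suppose each is Poisson with intensity $\lambda Q_1$, or each consists of at most $\lambda$ independent samples from $Q_1$. Then $\mathbb Ee^{S_g}\le\exp(\lambda^2\mathbb E_Q[e^g;g>0])$. Consequently, with $P_x$-probability at least $1-e^{-u}$,*
$$\log J_x\ge S_g-s^2x^2\,\mathbb E_Q[e^g;g>0]-u .\tag{6}$$

*Proof.* Bound the maximum by the sum over matchings of pairs with $g>0$. The expected number of matchings of size $k$ is at most $\lambda^{2k}/k!$. For (6), use that $P_x(J_x<e^{-u}\Gamma)\le e^{-u}$ whenever $\Gamma\geq 0$ has mean at most 1 under the product law. □

## IV. Structural Importance Quantification

We show that the information carried by a user of large weight $x$ is asymptotically
$$h(x)=s^2x\,\mathbb E_P(Z-\log x)_+ .$$
The tail of $Z$ is in turn determined by $h$.

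**Lemma 4.** *For $\varepsilon\in(0,1)$ and all small $\eta>0$,*
$$F(z)\le\frac1{1-R}\sum_{x>z^{1-\eta}}\nu^*(x)\,P_x\big(\log J_x>(1-\varepsilon)z\big)+O(z^{-\beta-\eta}).$$

*Proof.* Call a vertex *big* if its weight exceeds $z^{1-\eta}$. Explore the common descendants of the root, stopping at big vertices. This gives an ordered weighted tree $T_0$ with $\mathbb E|T_0|\le1/(1-R)$. Let $p(T_0)$ be its probability.

Given $T_0$ and the pairs of subtrees below its big leaves, $t$ and $t'$ are completed independently. Suppose each side is also shown $T_0$ and its position. The likelihood ratio becomes
$$\hat L=p(T_0)^{-1}\prod_{v\text{ big}}J_{x_v}.$$
Since $\mathbb E_P[L/\hat L]\le\mathbb E_QL=1$, we have $Z\le\log\hat L+\varepsilon z/2$ except with probability $e^{-\varepsilon z/2}$.

Offspring numbers in $T_0$ have mean at most $R$ and are Poisson with parameters at most $z^{1-\eta}$. A Chernoff bound gives $|T_0|\le\varepsilon'z$ except with probability $e^{-cz^\eta}$, for each fixed $\varepsilon'>0$.

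Next, $-\log p(T_0)$ is a sum over the explored vertices. Each term is minus the logarithm of the probability of that vertex's weight and offspring number. These terms have a uniformly bounded exponential moment, because their underlying law has polynomial tails. So for small $\varepsilon'$ the sum is at most $\varepsilon z/2$, except with probability $O(e^{-cz^\eta})$.

The probability that $|T_0|\le z$ and $T_0$ has two big vertices is $O(z\cdot z^{-2\beta(1-\eta)})$. For small $\eta$ this is $O(z^{-\beta-\eta})$, since $\beta>1$. In the remaining case, $Z>z$ forces a big vertex with $\log J_{x_v}>(1-\varepsilon)z$. The stated sum bounds the expected number of these. □

**Lemma 5.** *$F(z)=z^{-\beta+o(1)}$. Hence $h(x)=x(\log x)^{1-\beta+o(1)}$, and $h$ is regularly varying with index 1.*

*Proof.* Lemma 4 gives the upper bound. For the lower bound we first prove an exponential estimate and then improve it twice.

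Let $A_j$ be the event that both root degrees lie in $[2^j,2^{j+1})$. Then $P(A_j)\asymp2^{-j\beta}$ and $Q(A_j)\asymp2^{-2j\beta}$. Thus
$$\mathbb E_PL=\mathbb E_QL^2\ge\sum_jP(A_j)^2/Q(A_j)=\infty .$$
With positive probability the root has exactly two children, both common. On this event (2) gives $L\ge cL'L''$, with $L',L''$ independent copies of $L$. So for $q\in[0,1]$, the moment $\mathbb E_PL^q$ is either infinite or bounded by a constant independent of $q$. By Fatou's lemma it is infinite for some $q<1$.

It follows that $e^{\kappa z}F(z)$ is unbounded for some $\kappa<1$. The same event gives $F(z+z_0-C)\ge cF(z_0)F(z)$. Choose $z_0>C$ with $cF(z_0)\ge e^{-\kappa(z_0-C)}$ and iterate. This yields $F(z)\ge c'e^{-\kappa z}$ for $z\geq 0$.

Now apply (6) with $g=\mathbf 1\{L>12x\}$, and put $\lambda_x=s^2xF(\log 12x)$. The common children give $S_g\ge{\rm Po}(\lambda_x)$, while the subtracted term is at most $e\lambda_x/12$. Since $\lambda_x\ge cx^{1-\kappa}$, we get $\log J_x\ge\lambda_x/2$ with $P_x$-probability tending to 1.

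Let $q_x$ be the density of either marginal of $P_x$ with respect to $Q_1$. Then $L\ge\nu^*(x)J_xq_x(t)q_x(t')$, and $P_x(q_x(t)<1/x)\le1/x$. Hence, with $P_x$-probability tending to 1,
$$Z\ge\log J_x-O(\log x).\tag{7}$$
So $Z\ge\lambda_x/3$ with $P_x$-probability tending to 1. Averaging over the root weight gives $F(z)\ge z^{-C}$ for large $z$. This improves the bound on $\lambda_x$ to $cx(\log x)^{-C}$. Averaging again gives $F(z)\ge z^{-\beta-o(1)}$.

Finally, $\mathbb E_P(Z-z)_+=\int_z^\infty F=z^{1-\beta+o(1)}$. Its logarithmic derivative tends to 0, so $h(x)/x$ is slowly varying. □

**Lemma 6.** *There is $c>0$ such that, for every $\varepsilon>0$ and all large $x$,*
$$P_x\big(|\log J_x-h(x)|>\varepsilon h(x)\big)\le x^{-c}.$$

*Proof.* Let $\Sigma$ be the sum of $(Z-\log x)_+$ over the common children. Its mean is $h(x)$. For $1<q<\min(\beta,2)$, split it into $x$ independent parts. The $q$-th absolute moment of a sum of independent centered variables is at most twice the sum of their $q$-th absolute moments [20]. So $\mathbb E|\Sigma-h(x)|^q=O(x)$, and $\Sigma=(1+o(1))h(x)$ outside an event of polynomially small probability.

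For the lower bound, apply (6) with $g=(Z-\log x)_+$ and $u=\log x$. The subtracted term is $s^2xF(\log x)=o(h(x))$.

For the upper bound, call a pair *strong* if $L>\sqrt x$, and let $K=L\mathbf 1\{L\le\sqrt x\}$. Here $N=s^2xF(\tfrac12\log x)$, which is both $x^{1-o(1)}$ and $o(h(x))$. Let $M_0$ be the set of strong pairs arising from common children. Given $(X,Y)$, a matching $M$ of strong pairs equals $M_0$ with probability
$$\frac{J_x^K(X\setminus M,Y\setminus M)}{J_x(X,Y)}\prod_M\frac Lx .$$
Compare this with $\prod_M(L/x)\big/\prod_{\rm strong}(1+L/x)$, where the last product is over all strong pairs in $X\times Y$. These numbers sum to at most 1 over $M$. So, except with probability $1/x$, the conditional probability of $M_0$ is at least $1/x$ times its number. That is,
$$\log J_x\le\sum_{\rm strong}\log(1+L/x)+\log J_x^K(X\setminus M_0,Y\setminus M_0)+\log x .$$

The pair $(X\setminus M_0,Y\setminus M_0)$ follows the $K$-model. By (5), $f\le e^N$ and Lemma 2, the middle term is at most $N+x^{3/4}$ except with probability $O(x^{-1/4})$.

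The pairs of $M_0$ contribute at most $\Sigma+|M_0|$ to the first sum, and $|M_0|\sim{\rm Po}(N)$. The other strong pairs form a sum over pairs of distinct Poisson points. By $\log(1+u)\le u$ and $\log^2(1+u)\le u$, this sum has mean at most $N$ and variance at most
$$Cx\,\mathbb E_{Q_1}\big[P(L>\sqrt x\mid t)^2\big]+Cx\,\mathbb E_Q[L;L>\sqrt x]=O(N).$$
Chebyshev's inequality completes the proof. □

**Theorem 1.** *$F$ is regularly varying with index $-\beta$, and*
$$F(z)\sim\frac{c_\nu}{\mu\beta(1-R)}\left(\frac{s^2F(\log z)\log z}{(\beta-1)z}\right)^{\beta}.\tag{8}$$
*Consequently, for every fixed $k\ge2$,*
$$D_{\rm part}=\log n\cdot\prod_{j=2}^k(\log_jn)^{(\tau-3)(\tau-2)^{j-2}}\cdot(\log_kn)^{o(1)} .$$

*Proof.* By Lemma 5, $F_0(z)=\Pr(h(x^*)>z)$ is regularly varying with index $-\beta$. In Lemma 4, the weights with $h(x)\le(1-2\varepsilon)z$ contribute $O(z^{-(1-\eta)(\beta+c)})$, by Lemma 6. For small $\eta$ this is $o(F_0(z))$. Hence $\limsup F/F_0\le1/(1-R)$.

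Let $l=\liminf F/F_0$, and fix $A$. By (7) and Lemma 6, roots of weight above $A$ contribute at least $(1-o(1))F_0(z)$ to $F(z)$. Suppose instead that the root's weight and both its degrees are at most $A$. By (2), it then suffices that one common child has $Z>z+C_A$. Thus $l\ge1+R_Al$, where $R_A$ is the expected number of common children on this event. As $A\to\infty$ we have $R_A\to R$. Therefore $F\sim F_0/(1-R)$.

Karamata's theorem now gives $h(x)\sim s^2xF(\log x)\log x/(\beta-1)$. Inverting $h$ in $F_0$ proves (8).

Put $u(z)=1/(zF(z))$. Then (8) reads $u(z)\sim Cz^{\beta-1}u(\log z)^\beta$. Also $u(z)=z^{\beta-1+o(1)}$ and $D_{\rm part}=(\beta-1)s^{-2}u(\ell)\log n$. Iterating gives the product formula. □

In particular, for $x=(\log n)^{1+o(1)}$,
$$h(x)\sim\frac{x}{D_{\rm part}}\log n,\qquad s^2xF(\log x)\sim\frac{x}{D_{\rm perf}}\log n .\tag{9}$$

## V. Seed-based RD Quantification

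Each graph may have a giant component, and an attack may use all of it. We show that, for the users of interest, it gains essentially nothing beyond the local ratio (4).

### A. Reduction to Local Information

In this section $D\le D_{\rm perf}$ is a weight in the support of $\nu$. Fix $\zeta\in(1/\beta,1)$ and set
$$B=(\log n)^\zeta,\qquad d=\lceil C_1\ell\rceil,\qquad W=(\log n)^{C_2},$$
with $C_1$ large and then $C_2$ large. Balls are taken in the marked graph. The weight of a subgraph is the sum of its vertex weights.

Let $v$ be a common neighbor of $i$, meaning that $iv\in H$, and let $T_v$ be its component in $H-i$. The *halo* of $v$ in $G^a$ consists of $T_v$, the edges of $G^a-i$ that touch $T_v$, and the components of $H-i$ that they reach. Halos in $G^u$ are defined likewise. A user $i$ is *tame* if:

- its ball of radius $2d+4$ is a tree of weight at most $W$, with one mark on each edge;
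- each of its halos has depth less than $d$ and weight at most $B$;
- its halos have total weight at most $B\log n$.

A weighted tree $\gamma$, with $e(\gamma)$ edges and weights in the support of $\nu$, is *light* if its weight is at most $B\ell$. Put
$$q_\gamma=\frac1{|{\rm Aut}\,\gamma|}\prod_{v\in\gamma}\nu(x_v)e^{-sx_v}\prod_{vw\in\gamma}\frac{sx_vx_w}\mu .$$
There are $n^{o(1)}$ light trees, and each has $q_\gamma\ge n^{-o(1)}$. The configuration is *regular* if all weights are at most $\sqrt n$ and the following hold with additive error at most $n^{2/3}$:

- the total weight is $\mu n$;
- for each light $\gamma$, each graph has $nq_\gamma s^{e(\gamma)}$ components of type $\gamma$ with all edges in $H$, and $nq_\gamma(1-s)^{e(\gamma)}$ with no edge in $H$;
- for each $x\le B$, $H$ has $n\nu(x)e^{-s^2x}$ isolated users of weight $x$.

**Lemma 7.** *A user of weight $D$ is a.a.s. tame, as is the root under $P_D$. The configuration is a.a.s. regular.*

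*Proof.* We use a standard fact about stopped random walks [21, Chapters 1 and 3]. Let the offspring number and the cost of a vertex in a subcritical branching process have finite $q$-th moments, $q\ge1$. Then so does the total cost of the tree.

Apply this first to a tree of common descendants and then to a halo. The weight of a halo has a finite $q$-th moment for all $1\le q<\beta$. Choose $q$ with $\zeta q>1$. Since $D\le(\log n)^{1+o(1)}$, some halo has weight above $B$ with probability $O(DB^{-q})=o(1)$. Some halo reaches depth $d$ with probability $O(DdR^d)=o(1)$. The halos have expected total weight $O(D)$, and the ball has expected weight at most $DC^d$. Markov's inequality and Lemma 1 give tameness.

Direct counting shows that each quantity in the definition of regularity has the stated mean, up to $n^{o(1)}$. Each has variance $O(n)$ by the Efron–Stein inequality, since degrees have bounded second moments. Apply Chebyshev's inequality and a union bound. □

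Fix a set $\mathcal C$ of $m$ users and condition on their weights being $D$. The *unpaired model* $\mathbb P_0$ has no edges inside $\mathcal C$. It draws the edges between $\mathcal C$ and other users independently in the two graphs, each with probability $sp$. Everything else is unchanged. Under $\mathbb P_0$, the bijection $\pi|_{\mathcal C}$ is uniform given the graphs, the weights and the rest of $\pi$.

For $v\notin\mathcal C$, let $t_v$ be the tree of non-backtracking walks of length at most $d$ from $v$ in $G^a-\mathcal C$. For $i\in\mathcal C$, let $X_i$ be the family of these trees at the neighbors of $i$. Define $Y_{\pi(i)}$ likewise in $G^u$.

Fix $y\le\infty$ and let $K=L_d\mathbf 1\{L_d\le y\}$. Let $\mathcal G$ be the event that:

- the configuration is regular and all users in $\mathcal C$ are tame;
- their balls of radius $d+2$ are disjoint and contain no seed;
- the pair of branches at each of their common neighbors has $L_d\le y$.

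Finally, let $\Omega$ be any event determined by the graphs, the set $\pi(\mathcal C)$, and the vertex weights in each graph. Let $\Omega^-$ be the event that $\Omega$ holds however one changes, in each graph, the weights of isolated vertices and of at most $mW$ others.

**Lemma 8.** *Fix $\delta>0$ and let $m,\Lambda\le n^{1-\delta}$. Let the* data *be the two graphs and the values of $\pi$ on the seeds and on $\mathcal C$. For every event $\mathcal A$ determined by the data,*
$$\Pr(\mathcal A\cap\mathcal G\cap\Omega^-)\le n^{o(m)}\,\mathbb E_0\Big[\mathbf 1_{\mathcal A\cap\Omega}\prod_{i\in\mathcal C}J^K_D(X_i,Y_{\pi(i)})\Big].$$

*Proof.* In this proof $H$ is restricted to $V\setminus\mathcal C$. We relax the error in the definition of regularity to $n^{1-c}$, for a small $c>0$. This absorbs all changes that involve $O(mW)$ users or the seeds.

*Step 1: the posterior under $\mathbb P_0$.* A *decoration* of a graph specifies its weights and its copy of $H$. Let $[H]$ be the isomorphism class of the weighted graph $H$, with the seeds individually labeled. Given the data, the probability of a compatible triple $(x,\pi,H)$ is proportional to
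$$\Xi\cdot\prod_{e\in H}\frac{\alpha_e}{(1-\alpha_e)b_e^2}\prod_{e\in G^a}o_e\prod_{e\in G^u}o_e .\tag{10}$$
Here $\Xi$ depends only on the number of users of each weight. The odds $o_e$ equal $b_e/(1-b_e)$, or $sp_e/(1-sp_e)$ for an edge to $\mathcal C$.

The first two factors depend only on $[H]$. So, given $[H]$, the two decorations are independent, each with probability proportional to its product of odds. Given both decorations, $\pi$ is a uniform isomorphism between the two copies of $H$ that respects weights and seeds.

*Step 2: one graph.* Fix a set $U\subseteq V\setminus\mathcal C$ whose users each have at most one neighbor in $\mathcal C$. Fix weights $(x_v)_{v\in U}$. Let $E_U$ be the set of edges of $G^a-\mathcal C$ that touch $U$. Let $I_U$ be the event that:

(a) the users of $U$ have these weights and are isolated in $H$;

(b) the components of $H\cup E_U$ that meet $U$, again called halos, are seed-free trees, of weight at most $B$ each and at most $mB\log n$ in total;

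(c) the decoration is regular.

The *reservoir* consists of the tree components of $G^a$ that avoid $U$, $\mathcal C$ and the seeds, and that have all or none of their edges in $H$. It includes isolated vertices. Partition the decorations with a given $[H]$ into *cells*, by fixing the reservoir and everything except:

- the *local choice*, namely the weights on $U$ and the set $E_U\cap H$;
- which reservoir trees with at least one edge lie in $H$;
- the weights of the isolated reservoir vertices.

We claim that in each cell
$$\mathbb P_0(I_U\mid\text{data, cell})\le n^{o(m)}(1-s)^{|E_U|}\prod_{v\in U}\rho(x_v\mid\deg v).\tag{11}$$

Assume that the cell meets $I_U$. For $e(\gamma)\ge1$, let $m_\gamma$ be the number of reservoir trees of type $\gamma$, and $k_\gamma$ the number of them in $H$. Let $k_x$ count the isolated reservoir vertices of weight $x$. Since $[H]$ is fixed, the local choice determines all these numbers. The number of decorations in the cell with that local choice is
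$$\prod_\gamma\binom{m_\gamma}{k_\gamma}\cdot\frac{(\sum_xk_x)!}{\prod_xk_x!}.\tag{12}$$

Consider a local choice with weights $(y_v)_{v\in U}$ and with $j$ edges of $E_U$ in $H$. Call it *admissible* if all halos remain light. Relative to the choice in (a), it creates and destroys $O(mW)$ components of $H$, all light and seed-free.

We restore $[H]$ using the reservoir. Adjust each $k_\gamma$ to restore the number of components of type $\gamma$. Adjust each $k_x$ to restore the number of users of weight $x$. The numbers of isolated users of $H$ of each weight are then correct as well. These adjustments are possible because, by (c), every count involved is at least $n^{1-o(1)}$.

The number of edges of $H$ is fixed, so $\sum_\gamma e(\gamma)\Delta k_\gamma=-j$. By (c), each unit increase of $k_\gamma$ multiplies (12) by $((1-s)/s)^{e(\gamma)}$. Also $k_x=n\nu(x)e^{-sx}$. Both statements have relative error $n^{-c+o(1)}$. Hence (12) changes by the factor
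$$e^{o(m)}\Big(\frac s{1-s}\Big)^j\prod_{v\in U}\frac{\nu(y_v)e^{-sy_v}}{\nu(x_v)e^{-sx_v}} .$$
The product of odds changes by $e^{o(m)}\prod_{v\in U}(y_v/x_v)^{\deg v}$. Up to $e^{o(m)}$, admissible choices therefore have posterior probabilities proportional to the probability measure
$$\omega=s^j(1-s)^{|E_U|-j}\prod_{v\in U}\rho(y_v\mid\deg v).$$

We have $s^ka_k/k!\asymp(k+1)^{-\tau}$, so $\rho(\cdot\mid k)$ has mean $a_{k+1}/a_k=O(k+1)$. By Markov's inequality, a halo of weight $w$ ceases to be light with $\omega$-probability $O(w/(B\ell))$. These events are independent. By (b), the admissible choices have $\omega$-mass at least $\exp(-Cm\log n/\ell)=n^{-o(m)}$. This proves (11).

*Step 3: both graphs.* A *patch* specifies a weighted rooted forest $T$ on a set $U$, and an injection of $U$ into the vertices of $G^u$. We require that $T$ is induced in both graphs and that its trees have depth less than $d$. Each root has exactly one neighbor $i$ in $\mathcal C$, and its image has $\pi(i)$ as its only neighbor in $\pi(\mathcal C)$. Other vertices have no such neighbors.

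The patch is *realized* if its weights are correct, its trees are components of $H$, and $\pi$ agrees with the injection. On $\mathcal G$, the components of the common neighbors of $\mathcal C$ form a realized patch, and (b) and (c) hold in both graphs.

Fix a patch. Delete the edges of $T$ from $H$, keeping them as private edges of both graphs. This map is injective and preserves the data, the weights and (b). By (10), the original probability is the new one times
$$e^{o(m)}\prod_{vw\in T}\frac{\mu n}{(1-s)^2x_vx_w}.$$
After the deletion, (11) applies independently in the two graphs. Given the decorations, $\pi$ is uniform on the non-seed isolated users of $H$ of each weight. It therefore agrees with the injection with probability $e^{o(m)}/\prod_{v\in U}n\nu(x_v)e^{-s^2x_v}$. Also, any pair of cells that meets $\Omega^-$ lies inside $\Omega$.

So, given the data, the probability that the patch is realized and (b), (c) and $\Omega^-$ hold is at most
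$$n^{o(m)}\,\mathbb P_0(\Omega\mid\text{data})\,(1-s)^{|E_U|+|E'_U|}\prod_{vw\in T}\frac{\mu n}{(1-s)^2x_vx_w}\prod_{v\in U}\frac{\rho(x_v\mid\deg v)\,\rho(x_v\mid\deg'v)}{n\nu(x_v)e^{-s^2x_v}} .\tag{13}$$

*Step 4: change of measure.* Consider a pair $iv$ with $i\in\mathcal C$ and $v\notin\mathcal C$. Its contribution to the density of the true model with respect to $\mathbb P_0$ is
$$\frac1p,\qquad\frac{1-s}{1-ps},\qquad\text{or}\qquad1+ps^2+O(p^2),$$
according as it is an edge of both graphs, one graph, or neither. Pairs inside $\mathcal C$ contribute at most 1 on $\mathcal G$. On $\mathcal G$ the density is thus at most
$$e^{o(m)}e^{ms^2D}(1-s)^{\#\{\text{private edges at }\mathcal C\}}\prod_{\text{roots }v}\frac{\mu n}{Dx_v}.\tag{14}$$

Multiply (13) by (14). Let $r_v$ count the children of $v$ in $T$, and let $e(T)$ count the edges of $T$. We have $\sum_vr_v=e(T)$ and $|E_U|=\sum_v(\deg v-1)$, and likewise for $E'_U$. Each root keeps a factor $1/D$. The remaining factors at $v$ form exactly the term $x=x_v$ of $\psi(\deg v-1,\deg'v-1,r_v)$ in (1).

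Sum over the weights and then over the trees at each pair of roots. By (2) this gives at most $L_d$ for that pair, and only pairs with $L_d\le y$ occur on $\mathcal G$. Summing over the choices of roots gives at most the product of the sums (4). Integrate over the data in $\mathcal A$. □

We also use a simple selection rule. Among any $(m+\Lambda)W$ tame users, there are $m$ whose balls of radius $d+2$ are disjoint and seed-free. Indeed, each seed and each selected user excludes at most $W$ tame users.

### B. $(\theta,\epsilon)$-RD

**Theorem 2.** *Fix $\varepsilon,\delta>0$. Let $D$ lie in the support of $\nu$, with $D/D_{\rm part}\to a\in[0,1)$. Consider any attack with at most $n^{1-\delta}$ seeds and lists of length at most $n^{1-a-\varepsilon}$. The fraction of users $i$ of weight $D$ whose list contains $\pi(i)$ tends to 0 in probability.*

*Proof.* Take $y=\infty$, and let $\Omega$ be the whole space. Call a user of weight $D$ *good* if it is tame and its branches satisfy $J^K_D\le n^{a+\varepsilon/4}$. We have $J_D^K\le J_D$. So by Lemmas 1, 6 and 7 and by (9), such a user is a.a.s. good. For bounded $D$, use instead that $J_D$ is almost surely finite.

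Let $m=\lfloor n^{1-\delta'}\rfloor$, where $\delta'=\min(\delta,\varepsilon/4)$. Suppose that $(m+\Lambda)W$ good users are listed correctly and the configuration is regular. By the selection rule, $\mathcal A\cap\mathcal G$ then holds for some set $\mathcal C$ of size $m$. Here $\mathcal A$ says that $\mathcal C$ contains no seed, and that each of its users is listed correctly and has $J_D^K\le n^{a+\varepsilon/4}$.

Under $\mathbb P_0$ the bijection $\pi|_{\mathcal C}$ is uniform, so $\mathbb P_0(\mathcal A)\le n^{(1-a-\varepsilon)m}/m!$. By Lemma 8, the probability that such a set exists is at most
$$\binom nm\frac{n^{(1-3\varepsilon/4+o(1))m}}{m!}\le\Big(\frac{n^{2-3\varepsilon/4+o(1)}}{m^2}\Big)^m\to0 .$$
A.a.s. there are $n^{1-o(1)}$ users of weight $D$, which is much more than $(m+\Lambda)W$. □

### C. $\theta$-RD

Perfect DA is obstructed by the few users who have no informative common neighbor.

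**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Any attack with $n^{o(1)}$ seeds a.a.s. fails to identify some user of weight $D=\lfloor(1-\varepsilon)D_{\rm perf}\rfloor$.*

*Proof.* Take $y=D^{1-\eta}$, and let $\varphi,N,f,\tilde J$ belong to the kernel $K=L_d\mathbf 1\{L_d\le y\}$ at weight $D$. By Theorem 1 and (9), for small $\eta$,
$$N\le s^2D\big(F(\log y)+R^d\big)\le(1-\varepsilon/2)\log n .$$
Call a user *special* if it has weight $D$, is tame, has $L_d\le y$ at each common neighbor, and satisfies $\log\tilde J\le D^{1-\eta/2}$. The last bound is $o(\log n)$.

Under $P_D$, consider the event that every common child has $L_d\le y$ and a tree of common descendants of depth less than $d$. It has probability $e^{-N}$. Conditioning on it deletes Poisson points and gives the $K$-model. Deleting branches preserves tameness. By Lemmas 2 and 7, the root is therefore special with probability $(1-o(1))e^{-N}$.

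Lemma 1 transfers this estimate to the graph with additive error $n^{-1+o(1)}$. It also applies to a user outside the ball of a given special user, conditionally on that ball. The ball has at most $W$ users. By the second moment method, there are a.a.s. at least $n\nu(D)e^{-N}/2$ special users.

Let $m=\lfloor(ne^{-N})^{2/3}\rfloor$. If the attack identifies all special users, then, outside an event of probability $o(1)$, $\mathcal A\cap\mathcal G$ holds for some $\mathcal C$ of size $m$. Now $\mathcal A$ says that $\mathcal C$ contains no seed, and that each of its users is identified and has $\log\tilde J\le D^{1-\eta/2}$.

Let $\Omega$ be the event that, in both graphs,
$$\frac{sD}{\mu n}\sum_{v\notin\mathcal C}\min(x_v,B)\,\big(1-\varphi(t_v)\big)\ge N-2 .\tag{15}$$
First take $\mathcal C=\emptyset$. The ball of radius $d$ around a user has weight above $W$ with probability at most $(\log n)^{-20}$. By Lemma 1, the left side of (15) has mean $N-O(DB^{-\beta})+o(1)=N+o(1)$ and variance $o(1)$. So a.a.s. it is at least $N-1$.

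Deleting $m$ tame users and changing $mW$ weights alters the left side by $o(1)$. Isolated vertices contribute nothing. Indeed, for the one-vertex tree $\bullet$ we have $L_d(\bullet,\cdot)=L(\bullet,\cdot)\le1/Q_1(\bullet)\le y$, so $\varphi(\bullet)=1$. Thus a.a.s. $\Omega^-$ holds for every $\mathcal C$ that satisfies $\mathcal G$.

Under $\mathbb P_0$, condition on the weights, on $\pi$, and on all edges not touching $\mathcal C$ or its image. The $2m$ families $X_i,Y_{\pi(i)}$ are then independent. On $\Omega$,
$$\mathbb E_0f(X_i)=e^N\prod_v\big(1-sp_{iv}(1-\varphi(t_v))\big)\le e^2,$$
and likewise for $Y_{\pi(i)}$. The product of all $2m$ values of $f$ does not depend on the uniform bijection $\pi|_{\mathcal C}$.

By (5) and Lemma 8, the probability that $\mathcal A\cap\mathcal G\cap\Omega^-$ holds for some $\mathcal C$ is at most
$$\binom nm\frac{(e^{-N}n^{o(1)})^m}{m!}\le\Big(\frac{n^{1+o(1)}e^{-N}}{m^2}\Big)^m\to0,$$
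because $ne^{-N}\ge n^{\varepsilon/2}$. □

## VI. Seed-free RD Quantification

### A. The Attack

Fix a small $\eta>0$. In this section put $d=\lceil(\log\ell)^2\rceil$ and $W=(\log n)^{\beta+4}$. The branch of $i$ at a neighbor $v$ is the tree of non-backtracking walks of length at most $d$ from $v$ that avoid $i$. Branches with more than $\sqrt{\log n}$ vertices are discarded.

Consider $i$ in $G^a$ and $j$ in $G^u$, both of degree at most $2W$. Put $\Delta=\max\{\deg i,\deg'j,\lceil\log n\rceil\}$ and
$$g_\Delta=\min\big\{(\log L_d-(1+\eta)\log\Delta)_+,\ \ell^2\big\}.$$
Their *score* is $S(i,j)=S_{g_\Delta}-2\Delta^{1-\eta}$, computed on their remaining branches. The pair is *confirmed* if $S(i,j)\ge3\log n$.

The attack maps $i$ to $j$ if at least $\log n$ confirmed pairs consist of a neighbor of $i$ and a neighbor of $j$. If there is no such $j$, it maps $i$ to a vertex of highest score, when scores exist. Its lists consist of the vertices of highest score.

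Given the constants (1), each $L_d$ takes $n^{o(1)}$ arithmetic operations by enumeration. Each score is a maximum-weight matching problem of polylogarithmic size. The attack therefore takes $n^{2+o(1)}$ operations.

### B. $(\theta,\epsilon)$-RD and $\theta$-RD

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and all small enough $\eta$, the attack has the following properties.*

*(i) It identifies a given user of weight $x$ with probability $1-o(1)$, uniformly for $(1+\varepsilon)D_{\rm part}\le x\le W$.*

*(ii) If $x/D_{\rm part}\to a\in[0,1)$, its list of length $n^{1-a+\varepsilon}$ a.a.s. contains the identity of a given user of weight $x$.*

*(iii) It a.a.s. identifies all users of weight at least $(1+\varepsilon)D_{\rm perf}$.*

*Proof.* All failure events below are intersected with the event that no weight exceeds $\sqrt n$. Except with probability $n^{-\omega(1)}$, every scored user has weight $O(W)$. With the same exception, a branch is discarded if it contains a vertex of weight above $\log^2n$ at depth less than $d$.

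So we can explore the branches of one or two users while exposing only polylogarithmic weight. Apply Lemma 1 with $W_2=n^{2/3}$. Except with probability $O(n^{-3})$, there are fewer than ten faults and every batch has at most four children. The families of branches then agree with those of the branching process, apart from $O(1)$ members. These members affect $S_{g_\Delta}$ by $O(\ell^2)$.

*False pairs.* For two distinct users the branching processes are independent. We have $\mathbb E_Q[e^{g_\Delta};g_\Delta>0]\le\Delta^{-1-\eta}$. Apply Lemma 3 to samples of size at most $\Delta+O(1)$, and take a union bound over $\Delta$. This gives
$$\Pr\big(S(i,\pi(i'))\ge z\mid x_i,x_{i'}\big)\le n^{o(1)}e^{-z}+O(n^{-3})\qquad(i\ne i').\tag{16}$$
In particular, a.a.s. no false pair is confirmed.

*True pairs.* Let $i$ have weight $x$, with $cD_{\rm part}\le x\le W$. Since $x/\log n\to\infty$, we have $\Delta\le2x$ except with probability $n^{-\omega(1)}$.

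A branch has expected size at most $C^d=(\log n)^{o(1)}$. By this and (3), a common child has a discarded branch or $L_d<L/2$ with probability $\ell^{-\omega(1)}$. Also $\log x=\Theta(\ell)$. By Theorem 1, the sum of $g_{2x}$ over the common children with retained branches has mean $(1+o(1))(1+\eta)^{1-\beta}h(x)$. Its variance is at most $\ell^2$ times its mean. So a.a.s.
$$S(i,\pi(i))\ge\big((1+\eta)^{1-\beta}-o(1)\big)h(x).$$

In case (i), (9) and the regular variation of $h$ show that this exceeds $(1+\varepsilon/2)\log n$. By (16), a.a.s. no false candidate for $i$ scores as high.

In case (ii) with $a>0$, the true score exceeds $(a-\varepsilon/2)\log n$. The expected number of false candidates above that level is at most $n^{1-a+\varepsilon/2+o(1)}$. This proves (ii), since the case $a=0$ is trivial.

*All heavy users.* Let $(1+\varepsilon)D_{\rm perf}\le x\le W$. Count the common children with retained branches, $L_d\ge L/2$ and $Z>(1+2\eta)\log x$. Their number is Poisson with mean
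$$\lambda=(1+o(1))(1+2\eta)^{-\beta}s^2xF(\log x)\ge(1+\varepsilon/2)\log n .$$
It is at least $\lambda/\sqrt\ell$, except with probability $e^{-(1-o(1))\lambda}=o(1/n)$. Each such child contributes at least $\eta\ell/2$, and $x^{1-\eta}=o(\lambda)$. The score therefore exceeds $3\log n$. A.a.s. all users in this range are confirmed.

A user of weight above $W$ has in expectation at least $cWD_{\rm perf}^{-\beta}\ge\log^2n$ neighbors in $H$ with weight in $[2D_{\rm perf},3D_{\rm perf}]$. So a.a.s. every such user has at least $\log n$ confirmed common neighbors.

It remains to check that the first rule of the attack never errs. Two distinct users of weight at most $\sqrt n$ share a binomial number of neighbors in the underlying graph, with mean $O(1)$. They share at least $\log n$ with probability $n^{-\omega(1)}$. Since all confirmed pairs are true, the rule is a.a.s. always correct. This proves (i) and (iii). □

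**Corollary 1.** *Let $\theta_{\rm perf}=c_\nu D_{\rm perf}^{1-\tau}/(\tau-1)$ and $\theta_{\rm part}=c_\nu D_{\rm part}^{1-\tau}/(\tau-1)$. Fix $\varepsilon,\delta>0$, and let $\theta\geq 1/n$ depend on $n$.*

*(i) If $\theta\le(1-\varepsilon)\theta_{\rm perf}$, a seed-free polynomial-time attack is a.a.s. a $\theta$-relative DA. If $\theta\ge(1+\varepsilon)\theta_{\rm perf}$, every attack with $n^{o(1)}$ seeds a.a.s. fails to be one.*

*(ii) A seed-free polynomial-time attack a.a.s. identifies at least a fraction $\min\{1,\theta_{\rm part}/\theta\}-\varepsilon$ of $V_\theta$. Every attack with $n^{1-\delta}$ seeds a.a.s. identifies at most a fraction $\min\{1,\theta_{\rm part}/\theta\}+\varepsilon$.*

*Proof.* For polylogarithmic $D\to\infty$, a.a.s. $(1+o(1))c_\nu nD^{1-\tau}/(\tau-1)$ users have weight at least $D$. Part (i) follows from Theorems 3 and 4(iii).

For (ii), fix a small $\varepsilon'>0$. Theorem 2 holds along every subsequence. So the expected fraction of identified users of weight $D$ is $o(1)$, uniformly for $D\le(1-\varepsilon')D_{\rm part}$. Theorem 4 covers weights above $(1+\varepsilon')D_{\rm part}$. The weights in between make up a fraction $O(\varepsilon')$ of $V_\theta$. □

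## VII. Conclusion

For power-law Chung–Lu graphs with $\tau>3$ and a subcritical intersection, both forms of relative de-anonymizability have sharp thresholds. Up to the first threshold, the logarithm of a typical user's anonymity set falls linearly with the user's degree. Identifying every user above a given degree requires that degree to be larger by the factor $\log\log n/(\tau-3)$. Neither unlimited computation nor the numbers of seeds considered here move these thresholds.

The results are asymptotic and involve iterated logarithms, so they are not numerical predictions for particular datasets. The cases $R\ge1$ and $\tau\le3$, and the behavior inside the two critical windows, are not treated here.
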